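# Counting storms in panels of extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling annual maxima over sites is the standard remedy for short records, but dependence between sites limits what it can achieve. We determine this limit for the shape parameter when the dependence is max-stable and otherwise unknown. The effective number of sites is $\kappa$, the expected number of distinct events that produce the maxima of one year. For Fréchet margins with arbitrary site scales, the dates of the maxima yield a statistic that is exactly binomial under every dependence structure. It gives confidence intervals that are valid for any number of sites and any $T\ge2$ years, with expected length of order $(T\kappa)^{-1/2}$. There is no dependence structure at which a valid interval can be shorter by more than a constant factor. We obtain the same rate, up to a logarithm, in generalized extreme value regression with time-varying covariates, without rank conditions on the design or a restriction on the sign of the shape. The dates are indispensable: under a Gumbel copula $\kappa$ grows as a power of the number of sites, whereas no method based on the maxima alone improves on $T^{-1/2}$.

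## 1. Introduction

Extrapolation beyond a record of annual maxima is governed by the shape parameter $\xi$ of the generalized extreme value (GEV) distribution. A few decades of data at one site say little about $\xi$, so analysts pool $N$ sites, each observed for $T$ years. One storm or market crash can produce the maximum at many sites, however, and the panel is worth fewer than $NT$ observations. We ask how many it is worth, and whether this value can be realized without modeling the dependence.

Dupuis, Engelke and Trapin (2023) pool through a GEV regression with group-specific parameters and an unspecified copula. Like Smith (1990), they maximize the likelihood that would hold for independent sites. In their simulations, high quantiles are estimated less accurately as the copula moves from independence to a Gumbel copula. This agrees with hydrological experience that correlation caps the benefit of adding sites (Stedinger, 1983; Hosking and Wallis, 1988). It leaves open whether the loss is due to the estimator, to the data that were kept, or to the dependence itself.

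Existing theory mostly concerns particular estimators. Optimal weights for combining Hill estimators from a fixed number of dependent samples are derived by Kinsvater, Fried and Lilienthal (2016) and Daouia, Padoan and Stupfler (2024). Recent proposals share information through random effects or fusion penalties (Momoki and Yoshida, 2026; Yoshida, Momoki and Kawano, 2026). Weiss, Bernardara and Benoit (2014) pool threshold exceedances storm by storm, and the extremal coefficient is often read as an effective number of sites (Schlather and Tawn, 2003). Stephenson and Tawn (2005) use the dates of the maxima to simplify the likelihood of a parametric dependence model. We know of no result that gives the best attainable accuracy for an arbitrary unknown max-stable dependence structure in arbitrary dimension.

We give such a result. Let $\kappa\in[1,N]$ be the expected number of distinct events behind the $N$ maxima of a year.

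1. For Fréchet margins with a common shape and free site scales, the maxima and their dates determine $\xi$ to within order $(T\kappa)^{-1/2}$. The estimator is explicit and comes with an exact confidence interval (Theorem 1).
2. In panel GEV regression the same rate is attainable up to a logarithmic factor (Theorem 2).
3. When site effects are unknown and $\xi\ne0$, the rate cannot be improved at any dependence structure (Theorem 3).
4. Without dates, the rate under a Gumbel copula is no better than $T^{-1/2}$, however large $N$ is (Theorem 4).

All bounds hold in finite samples, with constants free of $N$ and, in the first three results, of the dependence. For the Gumbel copula simulated by Dupuis, Engelke and Trapin (2023), $\kappa$ is of order $\sqrt N$. The cap on pooling is then real for every estimator that uses only the maxima, and it disappears once their dates are kept: two years of data give a consistent estimator of $\xi$ as $N\to\infty$.

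Section 2 presents the model and the estimators. Section 3 discusses the lower bounds and the size of $\kappa$. Section 4 treats return levels and latent groups, and Section 5 discusses limitations. Formal statements and proofs are in the Appendix.

## 2. A storm model for panels of extremes

### 2.1. Max-stable vectors and their dates

The limit argument that gives GEV margins also makes the vector of maxima max-stable. Every such vector has the following representation, up to marginal transformations (Resnick, 1987, Chapter 5).

Let $\nu$ be a measure on $[0,\infty)^N\setminus\{0\}$ with $\nu(aE)=\nu(E)/a$ for $a>0$, and with $c_i=\nu\{x:x_i>1\}\in(0,\infty)$. Equivalently, $\nu$ is the image of $a^{-2}da\,\Psi(dw)$ under $(a,w)\mapsto aw$, for a finite spectral measure $\Psi$. Let $\Pi_1,\dots,\Pi_T$ be independent Poisson processes with intensity $\nu$. We call their points *storms* and set $Z_{it}=\max_{x\in\Pi_t}x_i$. Then $\mathbb P(Z_t\le z)=e^{-V(z)}$, where
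$$
V(z)=\nu\{x:x\not\le z\}=\int\max_i\frac{w_i}{z_i}\,\Psi(dw).
$$
Inequalities and maxima ($\vee$) between vectors are coordinatewise.

Almost surely, each $Z_{it}$ is attained by a single storm, which is called *extremal*. Let $\pi_t$ be the partition that puts two sites in one block when the same storm attains both maxima. In practice $\pi_t$ is read from the dates. Let $K_t$ be its number of blocks. By the Mecke formula,
$$
\kappa:=\mathbb E K_t=\mathbb E V(Z_t). \tag{1}
$$
This number depends only on the copula of $Z_t$.

We observe the partitions $\pi_t$ and the maxima
$$
Y_{it}=\mu_{it}+\sigma_{it}\frac{Z_{it}^{\xi}-1}{\xi},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2}
$$
with the usual limit at $\xi=0$. If $c_i=1$, then $Y_{it}$ is GEV with parameters $(\mu_{it},\sigma_{it},\xi)$. In general $c_i$ is a site effect that raises this distribution function to the power $c_i$. The measure $\nu$, including the $c_i$, is unknown. Throughout, $n=\lfloor T/2\rfloor$ and $B\ge2$ is a known constant.

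### 2.2. A panel Fréchet model

Suppose first that $Y_{it}=Z_{it}^\xi$ with $\xi\in[1/B,B]$. This is (2) with $\mu_{it}=1$ and $\sigma_{it}=\xi$. It covers all max-stable vectors whose margins are Fréchet with a common shape and arbitrary scales $c_i^\xi$. Fix $r>1$ and put $q(\xi)=r^{1/\xi}/(1+r^{1/\xi})$. The procedure has three steps.

1. **Merging.** For $j=1,\dots,n$, say that year $2j$ wins site $i$ if $rY_{i,2j}>Y_{i,2j-1}$. Otherwise year $2j-1$ wins it.
2. **Counting.** In each of these years, count the distinct storms among the sites that it wins. Let $S^+$ be the total over even years, $S^-$ the total over odd years, and $S=S^++S^-$.
3. **Estimation.** Let $\hat\xi\in[1/B,B]$ minimize $|q(\xi)-S^+/S|$. Let $I$ be the set of $\xi\in[1/B,B]$ for which $q(\xi)$ lies in the level $1-\alpha$ Clopper–Pearson interval for $S^+$ successes in $S$ trials.

Away from the boundary, $\hat\xi=\log r/\log(S^+/S^-)$. Theorem 1 in Appendix A.2 shows that, for every $\nu$,
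$$
S^+\mid S\sim\operatorname{Binomial}\{S,q(\xi)\},\qquad
\mathbb E|\hat\xi-\xi|\le\frac{C}{\sqrt{T\kappa}},\qquad
\mathbb E|I|\le C\sqrt{\frac{\log(2/\alpha)}{T\kappa}}, \tag{3}
$$
where $|I|$ is the length of $I$ and $C$ depends only on $B$ and $r$.

Multiplying a year's observations by $r$ has the same effect as making its storms $r^{1/\xi}$ times more frequent. Each extremal storm of the merged pair therefore chooses its year by an independent coin toss, however many sites it covers. At a single site this is the logit choice formula (McFadden, 1974). A count of sites would give heavy weight to a few widespread storms, whereas a count of storms weights all tosses equally.

### 2.3. A panel GEV regression model

Now let $\mu_{it}(\theta)$, $\sigma_{it}(\theta)$ and $\xi(\theta)$ be known bounded Lipschitz functions of $\theta\in\Theta\subset\mathbb R^P$, and let $\theta_0$ be the true value. This includes smooth link functions applied to bounded site-specific and time-varying covariates, which we treat as fixed. It therefore covers, within a group, the constant-shape regressions of Dupuis, Engelke and Trapin (2023). We do not require $\theta_0$ to be identifiable.

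Pair the years as before, and write $\bar s$ for the partner of year $s\le2n$. Multiplication by $r$ is replaced by the affine map
$$
A^\theta_{is}(y)=\mu_{is}+\sigma_{is}\left\{\frac{2^\xi-1}{\xi}+2^\xi\,\frac{y-\mu_{i\bar s}}{\sigma_{i\bar s}}\right\},
$$
with parameters evaluated at $\theta$. Define $D^\theta_{is}$ in the same way with $s$ in place of $\bar s$. At $\theta_0$, both maps double the underlying value of $Z$, so in a merged pair the transformed year should contribute twice as many storms as the other.

A wrong affine map can be too large at some levels and too small at others, and these errors can cancel in the counts. We prevent cancellation by also counting above thresholds placed where two candidate maps cross.

0. **Grid.** Put $L=(\sum_tK_t+\lceil\log N\rceil)^2$ and $h=L^{-2B-3}$. Let $\Theta_L$ be a maximal $h$-separated subset of $\Theta$ in the supremum norm, fixed in advance for each integer $L$.

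1. **Counting.** For an array $u=(u_{is})$ with entries in $[-\infty,\infty]$, let $K_s^-(\theta,u)$ be the number of blocks of $\pi_s$ that contain a site with $Y_{is}>A_{is}^\theta(Y_{i\bar s})\vee u_{is}$. Let $K_s^+(\theta,u)$ be the number of blocks of $\pi_{\bar s}$ that contain a site with $A_{is}^\theta(Y_{i\bar s})>Y_{is}\vee u_{is}$. Set $S^\pm(\theta,u)=\sum_{s\le2n}K_s^\pm(\theta,u)$.

2. **Thresholds.** Take $\theta,\theta'\in\Theta_L$ such that $d=\xi(\theta)-\xi(\theta')$ satisfies $|d|\ge1/L$. Let $\Phi_{is}=A_{is}^\theta\circ(A_{is}^{\theta'})^{-1}$ have slope $\rho_{is}$, and put $J_s=\{i:(\log_2\rho_{is})/d\ge1\}$. For $i\in J_s$, let $y^*_{is}$ be the fixed point of $\Phi_{is}$ and let $y^+_{is}=y^*_{is}\vee D^\theta_{is}(y^*_{is})$. Define four arrays, equal to $+\infty$ for $i\notin J_s$ and otherwise given by
$$
u^1_{is}=-\infty,\qquad u^2_{is}=y^*_{is},\qquad u^3_{is}=y^+_{is},\qquad u^4_{is}=\Phi_{is}^{-1}(y^+_{is}). \tag{4}
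$$
Let $\mathcal U_L$ contain these arrays for all such pairs, together with the constant array $-\infty$.

3. **Minimization.** Set $\hat\xi=\xi(\hat\theta)$, where
$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_L}\ \max_{u\in\mathcal U_L}\ |S^+(\theta,u)-2S^-(\theta,u)|.
$$

The idea of minimizing a discrepancy over tests indexed by pairs of candidates is due to Yatracos (1985). Theorem 2 in Appendix A.3 shows that, with probability at least $1-\varepsilon$,
$$
|\hat\xi-\xi(\theta_0)|\le C\sqrt{\frac{\log(T\kappa+\log N)}{T\kappa}}, \tag{5}
$$
where $C$ depends only on $B$, $P$ and $\varepsilon$. No density is evaluated, so the parameter-dependent support causes no difficulty and the usual restriction $\xi>-1/2$ is not needed.

## 3. The limits of pooling

### 3.1. Optimality at every dependence structure

A worst-case lower bound would be easy, since independent sites have $\kappa=N$. Theorem 3 in Appendix A.4 gives a bound at each $\nu$. It changes the shape and the dependence together, in a way that the data cannot detect.

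For example, let $I$ be any interval of level $1-\alpha>1/2$ over the Fréchet model. At every member of that model with $\xi\ge2/B$,
$$
\mathbb E|I|\ge\frac{(1-2\alpha)^2\,\xi}{8\sqrt{T\kappa}}. \tag{6}
$$
By (3), the binomial interval is thus optimal up to a constant at all dependence structures simultaneously.

For $\xi\ne0$, Theorem 3 also shows that (5) is optimal up to its logarithm, provided the model allows $(\sigma_{it},\xi)$ to be multiplied by a common factor near one and the $c_i$ to vary slightly. A free shape and a free intercept in $\log\sigma_{it}$ ensure the first condition. If $\nu$ is exchangeable and there are no covariates, site effects are not needed, because the perturbed $c_i$ are equal and can be absorbed in the location and scale.

### 3.2. The number of storms

Take $c_i=1$. Since $\mathbb E(1/Z_{it})=1$, equation (1) and Jensen's inequality give $\kappa\ge V(1,\dots,1)$, the extremal coefficient. The two can differ by an unbounded factor. Suppose that each storm hits each site independently with probability $1/2$, and has the same value wherever it hits. The extremal coefficient is then below $2$. However, $K_t$ is the number of distinct values among $N$ independent geometric variables, so
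$$
\kappa=\sum_{k\ge1}\{1-(1-2^{-k})^N\}\ge(1-e^{-1})\lfloor\log_2N\rfloor .
$$
The extremal coefficient can therefore greatly understate the value of a panel.

Pooling can also saturate. Suppose that the sites lie in a fixed compact region on which $Z_t$ is a max-stable field with continuous positive paths. Then $V(Z_t)$ is at most the extremal coefficient of the region divided by the infimum of the field. The reciprocal of that infimum has finite mean, by the argument of Lemma 2(i). Hence $\kappa$ stays bounded as the network is refined, and by (6) so does the attainable precision.

### 3.3. The value of the dates

The Gumbel copula with parameter $1/a$, where $0<a<1$, has $V(z)=(\sum_iz_i^{-1/a})^a$. It has the representation
$$
Z_{it}=(X_t/E_{it})^a, \tag{7}
$$
where the $E_{it}$ are standard exponential, $\mathbb Ee^{-\lambda X_t}=e^{-\lambda^a}$, and all these variables are independent (Stephenson, 2003). Thus $V(Z_t)=X_t^{-a}(\sum_iE_{it})^a$. Since $\kappa=1$ for $N=1$, we obtain
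$$
\kappa=\frac{\Gamma(N+a)}{\Gamma(N)\Gamma(1+a)}\sim\frac{N^a}{\Gamma(1+a)},
$$
in agreement with the partition law found by Stoev and Wang (2019).

With dates, the rate is therefore $(TN^a)^{-1/2}$, up to the logarithm in the regression model. Without dates, Theorem 4 in Appendix A.4 shows that no method improves on $T^{-1/2}$ when $\xi\ne0$, even if the copula is known to belong to the Gumbel family. The reason is that variation between sites reveals only the product $a\xi$. The theorem allows arbitrary covariates and applies to the Gumbel design of Dupuis, Engelke and Trapin (2023), where $a=1/2$.

## 4. Return levels and latent groups

In the Fréchet model, the $p$-quantile at site $i$ satisfies $\log Q_i^p=\xi(\log c_i+z_p)$, where $z_p=-\log(-\log p)$. With $\gamma$ denoting Euler's constant, put
$$
\log\hat Q_i^p=\frac1T\sum_{t=1}^T\log Y_{it}+\hat\xi\,(z_p-\gamma).
$$
The error is $(\hat\xi-\xi)(z_p-\gamma)$ plus $\xi$ times a centered average of $T$ standard Gumbel variables. Hence (3) gives
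$$
\mathbb E\left|\log\frac{\hat Q_i^p}{Q_i^p}\right|\le C\left(\frac1{\sqrt T}+\frac{|z_p|}{\sqrt{T\kappa}}\right).
$$
The first term is the cost of the site scale, and it is unavoidable for independent sites. The second is the cost of extrapolation. For $z_p>0$ it is unavoidable at every dependence structure, because the alternative of Theorem 3, with shape $\xi'$, lowers $\log Q_i^p$ by at least $(\xi-\xi')z_p$. From the maxima alone, Theorem 4 makes this cost at least of order $z_p/\sqrt T$ under a Gumbel copula.

Suppose next that $Y_{it}=Z_{it}^{\xi_{(\tau_i)}}$, with unknown memberships $\tau_i$ in a known number $G$ of nonempty groups. Let $d_0>0$ be the smallest gap between the values $q(\xi_{(g)})$. The number of pairs in which the even year wins site $i$ is $\operatorname{Binomial}\{n,q(\xi_{(\tau_i)})\}$. Sort the $N$ proportions and cut at the $G-1$ largest gaps. This recovers the groups whenever every proportion is less than $d_0/4$ from its mean. By Hoeffding's inequality, that fails with probability at most $2N\exp(-nd_0^2/8)$.

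Outside this event, the procedure of Section 2.2 applied to each estimated group coincides with the one that knows the groups. A sufficiently large multiple of $\log N$ years thus gives each shape the rate $(T\kappa_g)^{-1/2}$ in probability, where $\kappa_g$ is the expected number of extremal storms of group $g$.

## 5. Discussion

For inference on the shape, a panel of extremes is worth its number of distinct extremal storms. This number is observable, and its value can be realized without fitting a dependence model. Dates should therefore be kept with annual maxima.

Our results concern the limiting model, with independent years and correctly identified storms. Finite blocks contain finitely many events, which is known to bias occurrence-time likelihoods in high dimensions (Wadsworth, 2015), and we have not analyzed that bias. The optimality statements also concern maxima and dates only. Records of non-extremal storms can add information.

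The estimator of Section 2.2 is immediate to compute. That of Section 2.3 establishes what is attainable, but its grid is too fine for practical use, and we do not know whether the logarithm in (5) can be removed. Models with both a free location and a free scale at every site also remain open.

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* **126**.

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli* **30**. Earlier version: arXiv:2111.03173.

Dombry, C. and Éyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.* **18**.

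Dupuis, D. J., Engelke, S. and Trapin, L. (2023). Modeling panels of extremes. *Ann. Appl. Stat.* **17**. arXiv:2205.05425.

Hosking, J. R. M. and Wallis, J. R. (1988). The effect of intersite dependence on regional flood frequency analysis. *Water Resour. Res.* **24**.

Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.* **3**.

Kinsvater, P., Fried, R. and Lilienthal, J. (2016). Regional extreme value index estimation and a test of tail homogeneity. *Environmetrics* **27**.

Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press.

Momoki, K. and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.

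Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.

Schlather, M. and Tawn, J. A. (2003). A dependence measure for multivariate and spatial extreme values: properties and inference. *Biometrika* **90**.

Smith, R. L. (1990). Regional estimation from spatially dependent data. Preprint, University of North Carolina.

Stedinger, J. R. (1983). Estimating a regional flood frequency distribution. *Water Resour. Res.* **19**.

Stephenson, A. (2003). Simulating multivariate extreme value distributions of logistic type. *Extremes* **6**.

Stephenson, A. and Tawn, J. (2005). Exploiting occurrence times in likelihood inference for componentwise maxima. *Biometrika* **92**.

Stoev, S. and Wang, Y. (2019). Exchangeable random partitions from max-infinitely-divisible distributions. *Statist. Probab. Lett.* **146**.

Wadsworth, J. L. (2015). On the occurrence times of componentwise maxima and bias in likelihood inference for multivariate max-stable distributions. *Biometrika* **102**.

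Weiss, J., Bernardara, P. and Benoit, M. (2014). Modeling intersite dependence for regional frequency analysis of extreme marine events. *Water Resour. Res.* **50**.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**.

Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

## Appendix

Constants $C$ may change from line to line, and we set $0\cdot\infty=0$.

**Assumption 1:** $T\ge2$, and the maxima and partitions are generated as in Section 2.1, with nonrandom $\mu_{it}$ and $\sigma_{it}>0$.

**Assumption 2:** $Y_{it}=Z_{it}^\xi$ with $\xi\in[1/B,B]$.

**Assumption 3:** $\theta_0\in\Theta\subset[-B,B]^P$. The functions $\mu_{it}$, $\sigma_{it}$ and $\xi$ on $\Theta$ are $B$-Lipschitz for the supremum norm. They satisfy $|\mu_{it}|,|\xi|\le B$ and $\sigma_{it}\in[1/B,B]$. Moreover, $c_i\in[1/B,B]$.

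### A.1. Extremal storms

We drop the year index. For $v\in[0,\infty]^N$, let $\mathcal E(v)$ be the set of storms $x$ with $x_i=Z_i>v_i$ for some $i$. Its size $K(v)$ is the number of blocks of $\pi$ that meet $\{i:Z_i>v_i\}$.

The density in the next proof is a version of known formulas (Stephenson and Tawn, 2005; Dombry and Éyi-Minko, 2013; Last and Molchanov, 2022). Baldin and Reiß (2016) similarly pair the number of extreme points of a Poisson process with the measure of the region that they leave empty.

**Lemma 1.** *Let $\nu'=g\nu$ with $g>0$. Suppose that $\nu'\{x_i>z\}$ is finite for $z>0$ and infinite for $z=0$, for each $i$, and put $V'(z)=\nu'\{x\not\le z\}$. The law of $\mathcal E(v)$ under $\nu'$ has density*
$$
\exp\{V(Z\vee v)-V'(Z\vee v)\}\prod_{x\in\mathcal E(v)}g(x)
$$
*with respect to its law under $\nu$. In particular, for all real $\lambda$,*
$$
\mathbb E\exp\{\lambda K(v)-(e^\lambda-1)V(Z\vee v)\}=1. \tag{A.1}
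$$

**Proof.** Let $\mathcal C_k$ be the set of $(x^1,\dots,x^k)$ in which each $x^j$ strictly exceeds $v$ and all the other $x^l$ at some site. Put $z=v\vee x^1\vee\dots\vee x^k$. Almost surely, $k$ distinct storms form $\mathcal E(v)$ if and only if they lie in $\mathcal C_k$ and every other storm is at most $z$. In that case $z=Z\vee v$.

By the multivariate Mecke formula (Last and Penrose, 2018, Chapter 4), the randomly ordered set $\mathcal E(v)$ has density $e^{-V(z)}/k!$ on $\mathcal C_k$ with respect to $\nu^{\otimes k}$, for $k=0,\dots,N$. The same holds for $\nu'$ and $V'$. Both densities vanish exactly when $z$ has a zero coordinate. Their ratio gives the first claim, and $g\equiv e^\lambda$ gives (A.1). ∎

The next lemma shows that storm counts are rarely much smaller than their mean, under any dependence. Part (i) establishes the "new better than used" property and two of its standard consequences (Barlow and Proschan, 1975).

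**Lemma 2.** *(i) Let $f:(0,\infty)^N\to(0,\infty)$ be nonincreasing with $f(az)=f(z)/a$. Then $m=\mathbb Ef(Z)$ is finite, and for $x>0$,*
$$
\mathbb P\{f(Z)\le x\}\le x/m,\qquad\int_x^\infty\mathbb P\{f(Z)>y\}\,dy\le me^{-x/m}.
$$

*(ii) Let $R=\sum_{t\le k}V(Z_t)$ and $S=\sum_{t\le k}K_t$ be sums over $k$ independent years. For an absolute constant $C$ and all $x>0$,*
$$
\mathbb P(R\le xk\kappa)\le ex,\qquad\mathbb P(S\le xk\kappa)\le Cx^{2/3},\qquad\mathbb ES^{-1/2}\le C(k\kappa)^{-1/2}.
$$

**Proof.** (i) Let $\bar F$ be the survival function of $f(Z)$, and let $Z'$ be an independent copy of $Z$. Since $aZ\vee bZ'$ has the law of $(a+b)Z$,
$$
\bar F(a+b)=\mathbb P\{f(aZ\vee bZ')>1\}\le\mathbb P\{f(aZ)>1,\ f(bZ')>1\}=\bar F(a)\bar F(b).
$$
Thus $\bar F$ decays exponentially and $m<\infty$. The function $J(x)=\int_x^\infty\bar F$ satisfies $m-x\le J(x)\le m\bar F(x)$, which gives the first bound. It also gives $J'\le-J/m$ almost everywhere, and hence the second.

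(ii) By (i) and (1), $V(Z_t)/\kappa$ is stochastically larger than a uniform variable on $(0,1)$. Therefore $\mathbb P(R\le xk\kappa)\le(xk)^k/k!\le(ex)^k$, which implies the first bound.

For the second we may assume that $x\le1/8$ and, since $S\ge1$, that $xk\kappa\ge1$. Taking $\lambda=-1$ and $v=0$ in (A.1) gives $\mathbb Ee^{R/2-S}\le1$. Consequently,
$$
\mathbb P(S\le xk\kappa)\le\mathbb P(R\le x^{2/3}k\kappa)+e^{-xk\kappa(x^{-1/3}/2-1)}
\le ex^{2/3}+e^{1-x^{-1/3}/2}\le Cx^{2/3}.
$$
Finally, $\mathbb E(k\kappa/S)^{1/2}\le1+C\int_1^\infty y^{-4/3}dy$. ∎

### A.2. Exact inference in the Fréchet model

**Theorem 1.** *Under Assumptions 1 and 2, the three statements in (3) hold, with $C$ depending only on $B$ and $r$, and $\mathbb P(\xi\in I)\ge1-\alpha$. If $\xi\in(1/B,B)$ is fixed and $T\kappa\to\infty$ along any sequence of such models, then*
$$
\sqrt S\,(\hat\xi-\xi)\xrightarrow{d}\mathcal N\left(0,\frac{\xi^4}{q(\xi)\{1-q(\xi)\}\log^2r}\right).
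$$

**Proof.** Put $\rho=r^{1/\xi}$, so that $rY_{i,2j}=(\rho Z_{i,2j})^\xi$. By homogeneity, $\rho\Pi_{2j}$ is Poisson with intensity $\rho\nu$. The union $\Pi_{2j-1}\cup\rho\Pi_{2j}$ therefore has the law of $(1+\rho)\Pi_1$. By the marking theorem, given the union, its points come from the even year independently with probability $\rho/(1+\rho)=q(\xi)$.

The extremal storms of the union are determined by the union alone. Those from a given year correspond exactly to the blocks of that year's partition that contain a site which it wins. The pairs of years are independent. This proves the binomial law and the coverage, and shows that $S$ has the law of $K_1+\dots+K_n$.

Since $|q'|$ is bounded away from zero on $[1/B,B]$, we have $|\hat\xi-\xi|\le C|S^+/S-q(\xi)|$. Hence $\mathbb E(|\hat\xi-\xi|\mid S)\le CS^{-1/2}$. By Hoeffding's inequality, the Clopper–Pearson interval lies within $\{\log(2/\alpha)/(2S)\}^{1/2}$ of $S^+/S$. Both bounds in (3) now follow from Lemma 2(ii) and $n\ge T/3$.

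The same lemma gives $S\to\infty$ in probability when $T\kappa\to\infty$. The limit law follows from the binomial central limit theorem and the delta method, as $q'(\xi)=-q(1-q)\xi^{-2}\log r$. ∎

### A.3. The rate in the GEV regression model

With all parameters at their true values, define
$$
\Lambda_{it}(y)=\left(1+\xi\frac{y-\mu_{it}}{\sigma_{it}}\right)_+^{-1/\xi},\qquad
W_t(y)=\int\max_iw_i\Lambda_{it}(y_i)\,\Psi(dw).
$$
The function $\Lambda_{it}$ is nonincreasing with values in $[0,\infty]$, and $\Lambda_{it}(Y_{it})=1/Z_{it}$. Substitution shows that, for all $y$,
$$
\Lambda_{is}\{A^{\theta_0}_{is}(y)\}=\tfrac12\Lambda_{i\bar s}(y),\qquad
\Lambda_{is}\{D^{\theta_0}_{is}(y)\}=\tfrac12\Lambda_{is}(y). \tag{A.2}
$$
For a set $J$ of sites, $W_s^J$ denotes $W_s$ with the maximum restricted to $J$, an empty maximum being zero. This amounts to setting the other coordinates to $+\infty$.

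The following deterministic inequality shows that three thresholds rule out cancellation, whatever the spectral measure.

**Lemma 3.** *Fix a year $s$, a set $J$ and $\delta\in(0,1]$. For $i\in J$, let $\Phi_i$ be affine with slope at least $1+\delta$ and fixed point $y_i^*$. Put $y_i^+=y_i^*\vee D^{\theta_0}_{is}(y_i^*)$. Let $y\in\mathbb R^J$ be such that $W_s^J(y)$ and $W_s^J(\Phi y)$ are finite, and write*
$$
\Delta(u)=W_s^J\{\Phi(y\vee u)\}-W_s^J(y\vee u).
$$
*Then, for some $c>0$ depending only on $B$,*
$$
\Delta(-\infty)-\Delta(y^*)-4\Delta(y^+)\ge c\,\delta\,W_s^J(y).
$$

**Proof.** We first consider one site and omit indices. Let $\varphi(x)=(1+\xi x)_+^{-1/\xi}$. Choose $c_0>0$, depending only on $B$, such that $1/2<\varphi<2$ and $\varphi'\le-1/2$ on $[-c_0,c_0]$.

Suppose that $0<\Lambda(v)<\infty$. Then $\sigma_v=\sigma+\xi(v-\mu)$ is positive and $\Lambda(v+\sigma_vx)=\Lambda(v)\varphi(x)$. With $x^*=(y^*-v)/\sigma_v$ and $\rho$ the slope of $\Phi$, we obtain
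$$
\Lambda(y^*)=\Lambda(v)\varphi(x^*),\qquad\Lambda(\Phi v)=\Lambda(v)\varphi\{-(\rho-1)x^*\}.
$$
If $\varphi(x^*)\ge2$ then $x^*\le-c_0$, and if $\varphi(x^*)\le1/2$ then $x^*\ge c_0$. Hence, with $c=c_0/2$,
$$
\Lambda(v)\le\tfrac12\Lambda(y^*)\ \Longrightarrow\ \Lambda(\Phi v)\le(1-c\delta)\Lambda(v), \tag{A.3}
$$
$$
\Lambda(v)\ge2\Lambda(y^*)\ \Longrightarrow\ \Lambda(\Phi v)\ge(1+c\delta)\Lambda(v). \tag{A.4}
$$

Now fix $w$, put $f(y)=\max_{i\in J}w_i\Lambda_i(y_i)$, and define $\Delta_w$ as $\Delta$ with $f$ in place of $W_s^J$. It suffices to prove the inequality for $\Delta_w$ and $f$, and then integrate over $w$. All $\Lambda_i(y_i)$ are finite, because $W_s^J(y)<\infty$ and $c_i>0$.

Each $\Phi_i$ moves points above $y_i^*$ upwards, so $\Delta_w(y^*)\le0$. By (A.2), $\Lambda_i(y_i^+)=\Lambda_i(y_i^*)/2$. Thus (A.3) applies to $v=y_i\vee y_i^+$ when $\Lambda_i(v)>0$. Its conclusion also holds when $\Lambda_i(v)=0$, since $\Phi_iv\ge v$. Therefore
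$$
-\Delta_w(y^+)\ge c\delta f(y\vee y^+)\ge0. \tag{A.5}
$$
If $f(y)=0$, then $\Delta_w(-\infty)\ge0$ and we are done. Otherwise let $i$ attain $f(y)$. If $\Lambda_i(y_i)\ge2\Lambda_i(y_i^*)$, then (A.4) gives $\Delta_w(-\infty)\ge c\delta f(y)$, and again we are done.

In the remaining case $\Lambda_i(y_i)<4\Lambda_i(y_i^+)$, so $f(y\vee y^+)\ge f(y)/4$. By (A.5), it is enough to show that $\Delta_w(-\infty)\ge\Delta_w(y^*)$. If $y_i<y_i^*$, then $\Phi_iy_i\le y_i$, so $\Delta_w(-\infty)\ge0\ge\Delta_w(y^*)$. If $y_i\ge y_i^*$, then $f(y\vee y^*)=f(y)$, and the claim follows from $f(\Phi y)\ge f\{\Phi(y\vee y^*)\}$. ∎

**Theorem 2.** *Under Assumptions 1 and 3, for every $\varepsilon\in(0,1)$ the estimator of Section 2.3 satisfies (5) with probability at least $1-\varepsilon$, where $C$ depends only on $B$, $P$ and $\varepsilon$.*

**Proof.** Put $n_0=T\kappa+\log N$ and $\eta=(T\kappa\log n_0)^{1/2}$. The error is at most $2B$, so we may assume that $T\kappa/\log n_0$, and hence $n_0$, exceeds any given constant depending on $B$, $P$ and $\varepsilon$.

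*Step 1: a good event.* Since $\mathbb E(1/Z_{it})=1/c_i\ge1/B$, equation (1) gives $V(1,\dots,1)\le B\kappa$. Hence
$$
\mathbb P\Big(\max_{i,t}Z_{it}>n_0^{3/2}\Big)\le Bn_0^{-1/2},\qquad
\mathbb P\Big(\min_{i,t}Z_{it}<n_0^{-3/2}\Big)\le NTe^{-n_0^{3/2}/B}\le e^{n_0-n_0^{3/2}/B}.
$$
By Markov's inequality and Lemma 2(ii), $\sum_tK_t$ is within a constant factor of $T\kappa$ with probability as close to one as we wish. Also, $V(Z_{2j-1}\vee Z_{2j})$ has the law of $V(Z_1)/2$. Using the same two results again, with probability at least $1-\varepsilon/2$ we have
$$
n_0^{3/2}\le L\le n_0^3,\qquad L^{-1}\le Z_{it}\le L\ \text{ for all }i,t, \tag{A.6}
$$
$$
\sum_tV(Z_t)\le CT\kappa,\qquad\sum_{j\le n}V(Z_{2j-1}\vee Z_{2j})\ge T\kappa/C. \tag{A.7}
$$

*Step 2: concentration of the counts.* For any $\theta\in\Theta$ and any array $u$, put $M_s=Y_s\vee A_s^\theta(Y_{\bar s})$ and
$$
R_s^-=W_s(M_s\vee u_s),\qquad R_s^+=W_{\bar s}\{(A_s^\theta)^{-1}(M_s\vee u_s)\},\qquad
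\mathcal D(\theta,u)=\sum_{s\le2n}(R_s^+-2R_s^-).
$$
The two arguments dominate $Y_s$ and $Y_{\bar s}$ respectively, so $R_s^-\le V(Z_s)$ and $R_s^+\le V(Z_{\bar s})$. By (A.2), with $\bar\Phi_s=A_s^{\theta_0}\circ(A_s^\theta)^{-1}$,
$$
\mathcal D(\theta,u)=2\sum_s\big[W_s\{\bar\Phi_s(M_s\vee u_s)\}-W_s(M_s\vee u_s)\big]. \tag{A.8}
$$
All terms are finite, and $\mathcal D(\theta_0,u)=0$.

Fix $\theta$ and $u$. Conditionally on year $\bar s$, the pair $(K_s^-,R_s^-)$ equals $(K(v),V(Z_s\vee v))$ for the fixed vector with entries $v_i=1/\Lambda_{is}\{A^\theta_{is}(Y_{i\bar s})\vee u_{is}\}$. The pair $(K_s^+,R_s^+)$ has the same form conditionally on year $s$.

Let $(K,R)$ be any of the four sums of these pairs obtained by fixing the sign and the parity of $s$. Condition on all years of the appropriate parity. By (A.1) and independence, $\mathbb E\exp\{\lambda(K-R)-\lambda^2R\}\le1$ for $|\lambda|\le1$. Hence, for $0<\lambda\le1$,
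$$
\mathbb P(|K-R|>\lambda R+x/\lambda)\le2e^{-x}.
$$
The sets $\Theta_L$ and $\mathcal U_L$ are nonrandom for each $L$. They satisfy $|\Theta_L|\le(2B/h+1)^P$ and $|\mathcal U_L|\le4|\Theta_L|^2+1$. There are thus at most $n_0^C$ triples $(L,\theta,u)$ with $L\le n_0^3$. Take $x$ to be a large multiple of $\log n_0$, take $\lambda=\{x/(T\kappa)\}^{1/2}$, and apply a union bound. With probability at least $1-\varepsilon$, we then have (A.6), (A.7) and
$$
|S^+(\theta,u)-2S^-(\theta,u)-\mathcal D(\theta,u)|\le C\eta\quad\text{for all }\theta\in\Theta_L,\ u\in\mathcal U_L. \tag{A.9}
$$
The rest of the proof is deterministic on this event.

*Step 3: discretization.* By (A.6), $|Y_{it}|\le CL^{B+1}$, and $\Lambda_{it}\le L$ on $[Y_{it},\infty]$. Wherever $L^{-1}\le\Lambda_{it}\le L$, we have $|\Lambda_{it}'|=\Lambda_{it}^{1+\xi}/\sigma_{it}\le BL^{B+1}$. Suppose that $y,y'\ge Y_t$ differ by at most $CL^{B+1}h$ in each coordinate, with equal infinite coordinates allowed. Then
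$$
|W_t(y)-W_t(y')|\le V(1,\dots,1)\,(L^{-1}+CL^{2B+2}h)\le C\kappa/L. \tag{A.10}
$$

The coefficients of $A^\theta_{is}$, $(A^\theta_{is})^{-1}$ and $D^\theta_{is}$ are uniformly bounded and Lipschitz in $\theta$. In (4), the slope differs from one by at least $1/(CL)$. All finite entries of the arrays in $\mathcal U_L$ are therefore at most $CL$ in absolute value.

Choose $\theta^\circ\in\Theta_L$ within $h$ of $\theta_0$. Applying (A.10) to the definitions of $R_s^\pm$ gives
$$
|\mathcal D(\theta^\circ,u)|=|\mathcal D(\theta^\circ,u)-\mathcal D(\theta_0,u)|\le CT\kappa/L\le C,\qquad u\in\mathcal U_L.
$$
By (A.9) and the definition of $\hat\theta$, it follows that $|\mathcal D(\hat\theta,u)|\le C\eta$ for all $u\in\mathcal U_L$.

Put $d=\xi(\theta^\circ)-\xi(\hat\theta)$. Since $|\xi(\theta^\circ)-\xi(\theta_0)|\le Bh$, it suffices to show that $|d|\le C\eta/(T\kappa)$. We may assume that $|d|\ge1/L$.

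Let $J_s$ and $u^1,\dots,u^4$ be built from the pair $(\theta^\circ,\hat\theta)$. Keep the sets $J_s$, and define $\bar u^1,\dots,\bar u^4$ by (4) with $\theta_0$ in place of $\theta^\circ$. From now on $M_s$ and $\bar\Phi_s$ are evaluated at $\hat\theta$. This replacement changes the log-slopes by at most $Ch$, so the slopes $\bar\rho_{is}$ of $\bar\Phi_{is}$ satisfy $(\log_2\bar\rho_{is})/d\ge1/2$ on $J_s$. A fixed point equals the intercept divided by one minus the slope, so the finite thresholds change by at most $CL^2h$. Another application of (A.10) yields
$$
|\mathcal D(\hat\theta,\bar u^k)|\le C\eta,\qquad k=1,\dots,4. \tag{A.11}
$$

*Step 4: separation.* Put $\delta=|d|/(6B)$, so that $\delta\le1$ and $2^{|d|/2}\ge1+\delta$.

If $d>0$, apply Lemma 3 to $J_s$, $\bar\Phi_s$ and $y=M_s$, and sum over $s$. By (A.8) and (A.11) for $k=1,2,3$, we get $\delta\sum_sW_s^{J_s}(M_s)\le C\eta$.

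If $d<0$, apply it to $\bar\Phi_s^{-1}$ and $y=\bar\Phi_sM_s$. The quantity $\Delta(v)$ of the lemma is then minus the bracket in (A.8), with threshold $\bar\Phi_s^{-1}v$ on $J_s$. Thus (A.11) for $k=1,2,4$ gives $\delta\sum_sW_s^{J_s}(\bar\Phi_sM_s)\le C\eta$.

These two sums differ by $\mathcal D(\hat\theta,\bar u^1)/2$. In either case, therefore,
$$
\delta\sum_s\big\{W_s^{J_s}(M_s)+W_s^{J_s}(\bar\Phi_sM_s)\big\}\le C\eta. \tag{A.12}
$$

It remains to bound this sum from below. If $M_{is}=Y_{is}$, then $\Lambda_{is}(M_{is})=1/Z_{is}$. Otherwise $\Lambda_{is}(\bar\Phi_{is}M_{is})=1/(2Z_{i\bar s})$, by (A.2). The $s$th summand is thus at least
$$
\frac12\int\max_{i\in J_s}\frac{w_i}{Z_{is}\vee Z_{i\bar s}}\,\Psi(dw).
$$
The slopes of $A^\theta_{is}$ and $A^\theta_{i\bar s}$ have product $4^{\xi(\theta)}$. Hence $\log_2\rho_{is}+\log_2\rho_{i\bar s}=2d$, and every site belongs to $J_s\cup J_{\bar s}$. The sum in (A.12) is therefore at least $\frac12\sum_{j\le n}V(Z_{2j-1}\vee Z_{2j})$, which is at least $T\kappa/C$ by (A.7). We conclude that $|d|\le C\eta/(T\kappa)$. ∎

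### A.4. Lower bounds with and without dates

Both proofs use Le Cam's two-point method.

**Theorem 3.** *Let Assumption 1 hold with any $\nu$ and with $\xi\ne0$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/\sqrt{T\kappa}$. There is a second model satisfying Assumption 1, with parameters $\mu_{it}$, $\sigma_{it}/(1+\delta)$ and $\xi'=\xi/(1+\delta)$, and with site effects*
$$
\kappa^{-\delta}\,\frac{c_i^{1+\delta}}{1+\delta}\le c_i'\le\frac{c_i^{1+\delta}}{1+\delta},
$$
*such that the two laws of the maxima and partitions are within total variation distance $\varepsilon$. Any interval $I$ with coverage at least $1-\alpha$ in both models satisfies, in the first,*
$$
\mathbb P\left(|I|\ge\frac{\varepsilon|\xi|}{2\sqrt{T\kappa}}\right)\ge1-2\alpha-\varepsilon.
$$

**Proof.** Measure the size of a storm by
$$
m(x)=\mathbb E\max_i(x_i/Z_i).
$$
This function is homogeneous of order one. It satisfies $m(x)\ge x_i/c_i$ and, by (1), $\nu\{m>1\}=\int m\,d\Psi=\kappa$.

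Put $g=m^{-\delta}$ and $\nu'=g\nu$. Then $\nu'(aE)=a^{-1-\delta}\nu'(E)$, and
$$
c_i':=\nu'\{x_i>1\}\le c_i^{\delta}\int_1^\infty z^{-\delta}c_iz^{-2}\,dz=\frac{c_i^{1+\delta}}{1+\delta}.
$$
Under the normalized restriction of $\nu$ to $\{x_i>1\}$, the probability that $m>y$ is at most $\kappa/(c_iy)$. So $m$ is stochastically smaller than $\kappa/(c_iU)$ with $U$ uniform on $(0,1)$, which gives the lower bound on $c_i'$.

Generate storms from $\nu'$ and insert their maxima into (2). The image of $\nu'$ under $x\mapsto x^{1+\delta}$ is homogeneous of order $-1$, with site effects $c_i'$. This transformation preserves the partition, and
$$
\sigma_{it}\frac{z^\xi-1}{\xi}=\frac{\sigma_{it}}{1+\delta}\,\frac{(z^{1+\delta})^{\xi'}-1}{\xi'}.
$$
We have thus constructed a model of the stated form.

Under $\nu$ and $\nu'$, a year's data are the same function of $\mathcal E(0)$. By Lemma 1 and the Mecke formula, the Kullback–Leibler divergence between the two laws of $\mathcal E(0)$, computed under $\nu$, is
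$$
\mathrm{KL}=\int(g-1-\log g)(x)\,\mathbb P(x\not\le Z)\,\nu(dx).
$$
Write $x=aw$ and substitute $y=1/m(x)$. If $\bar F_w$ is the survival function of $\max_i(w_i/Z_i)/m(w)$, which has mean one, then
$$
\mathrm{KL}=\int m(w)\int_0^\infty(y^\delta-1-\delta\log y)\,\bar F_w(y)\,dy\,\Psi(dw).
$$
Lemma 2(i) gives $\int_y^\infty\bar F_w\le e^{-y}$, so each of the three terms is integrable. The expression in parentheses is at most $\delta^2(\log y)^2/2$ for $y\le1$. For $y\ge1$ it is at most $\delta^2(y-1)$, by the exponential series and $\delta\le1$. The inner integral is therefore at most
$$
\frac{\delta^2}{2}\int_0^1(\log y)^2\,dy+\delta^2\int_1^\infty e^{-y}\,dy\le2\delta^2.
$$
Hence $\mathrm{KL}\le2\kappa\delta^2$. By Pinsker's inequality, the total variation distance for $T$ years is at most $\delta\sqrt{T\kappa}=\varepsilon$.

In the first model, $I$ thus contains both $\xi$ and $\xi'$ with probability at least $1-2\alpha-\varepsilon$. Finally, $|\xi-\xi'|\ge\delta|\xi|/2$. ∎

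If the first model has the Fréchet form of Section 2.2, so does the second. Taking $\varepsilon=(1-2\alpha)/2$ gives (6). The proof shows that the bound holds even if each extremal storm is observed at every site.

**Theorem 4.** *Let Assumption 1 hold with $\xi\ne0$ and $V(z)=(\sum_iz_i^{-1/a})^a$, where $0<a<1$. There is $b_a\in(0,1]$, depending only on $a$, with the following property. For $\varepsilon\in(0,1)$ put $\delta=b_a\varepsilon/\sqrt T$. Consider the model of the same form with parameters $\mu_{it}$, $(1+\delta)\sigma_{it}$, $(1+\delta)\xi$ and $a'=a/(1+\delta)$. For every $N$, the two laws of the maxima $(Y_{it})$ are within total variation distance $\varepsilon$. Any interval $I$ based on the maxima alone, with coverage at least $1-\alpha$ in both models, satisfies in the first*
$$
\mathbb P\big(|I|\ge b_a\varepsilon|\xi|/\sqrt T\big)\ge1-2\alpha-\varepsilon.
$$

**Proof.** By (7),
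$$
Y_{it}=\mu_{it}+\frac{\sigma_{it}}{\xi}\big\{(X_t/E_{it})^{a\xi}-1\big\}.
$$
Both $\sigma_{it}/\xi$ and $a\xi$ are the same in the two models. Only the law of $(X_1,\dots,X_T)$ changes, so it suffices to compare its two versions.

By the representation of Kanter (1975), $\log X_t$ has the law of $\ell_a(U)+\frac{1-a}{a}G$. Here $U$ is uniform on $(0,\pi)$, $G$ is an independent standard Gumbel variable, and
$$
\ell_a(u)=\log\sin(au)+\frac{1-a}{a}\log\sin\{(1-a)u\}-\frac1a\log\sin u.
$$
For $b\in[a/2,a]$, concavity gives $\sin\{(1-b)u\}\ge(1-b)\sin u$. Differentiation then shows that $|\partial_b\ell_b(u)|\le C_a(1+|\log\sin u|)$, which is square integrable.

The Gumbel location-scale family has bounded Fisher information when its scale stays in a compact subset of $(0,\infty)$. Its Hellinger distance is therefore Lipschitz in the two parameters there. Conditioning on $U$, the squared Hellinger distance between the two laws of $(U,\log X_t)$ is at most $C_a(a-a')^2\le C_a\delta^2$.

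The squared Hellinger distance is subadditive over independent years, so the total variation distance is at most $C_a\delta\sqrt T$. This is at most $\varepsilon$ when $b_a$ is small enough. The statement about $I$ follows as in Theorem 3. ∎
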